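# A Kruskal–Katona Theorem for $d$-ary Forests and Unlabeled Ordered Trees

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Web pages, XML documents and other semi-structured data are usually modeled as labeled ordered trees, and a basic way to explore them is to list their frequent subtrees. The algorithm FREQT of Asai *et al.* [2] does so in stages, adding one node to the patterns at each stage. In the experiments of [2], the number of frequent patterns peaked in the middle of the run, much later than is usual for itemsets. Which sequences of counts can occur at all? For itemsets, the Kruskal–Katona theorem [12, 13] gives a complete answer.

In this paper, we prove the corresponding theorem for trees. Fix an integer $d\ge1$, and put $N(s,i)=\frac{s}{di+s}\binom{di+s}{i}$ for $s\ge0$ and $i\ge1$. Given $k\ge1$, every integer $m\ge0$ has exactly one expansion of the form below with $s_i\ge0$ and $s_{i-1}<s_i+d$, and we define $u_k(m)$ from it:

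$$m=\sum_{i=1}^{k}N(s_i,i),\qquad u_k(m)=\sum_{i=1}^{k}N(s_i,i+1).\tag{1}$$

Our main result (Theorem 7) is the following.

> Given any $m$ forests of $d$-ary trees with $k$ nodes, at most $u_k(m)$ forests with $k+1$ nodes have all their leaf deletions among them. The initial segments of a single order attain this bound for every $m$ and $k$.

At $d=0$, formula (1) becomes the Kruskal–Katona bound, and the case $d=1$ is Macaulay's theorem [16]. The two classical theorems are thus the first members of an infinite series. To our knowledge, all cases $d\ge2$ are new.

The theorem has the following consequences for patterns with a fixed root label.

- The bound for $d=2$ is also exact for unlabeled ordered trees (Theorem 9).
- For unlabeled ordered trees, and for attribute trees on any finite alphabet, we characterize all possible sequences of stage counts, provided that the root label is not used elsewhere in a pattern (Theorem 10).
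- For ordered trees on $q$ labels, we find the largest possible growth factor between consecutive stages as a function of the number of *shapes* of the frequent patterns (Theorem 11). For $q\ge2$, we do not determine the exact bound as a function of the number of patterns alone.

We also obtain a sharp bound for rooted vertex sets in digraphs of bounded out-degree, and a Macaulay theorem for right ideals of the free nonsymmetric operad on one operation.

The main obstacle is that a node with children cannot be deleted. The usual inductive proofs for sets delete a chosen element from every member that contains it, and this step fails for trees. We split a family into three kinds of pieces instead. The members that the usual induction cannot handle are grouped into *fibers* in which only one tree varies, and these fibers have disjoint shadows.

### 1.1 Related Works

Geerts, Goethals and Van den Bussche [10] used the Kruskal–Katona theorem to bound the number of candidate itemsets tightly. We ask their question for the patterns of [2]. Attribute trees were studied as a pattern class by Arimura and Uno [1].

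Exact shadow theorems are known for products of chains [3], colored complexes [9] and binary words [4], among other posets; see [7, Chapter 8]. For words on three or more letters, no optimal order exists [14].

The closest earlier result on trees is due to Luczak and Winkler [15], who showed that a uniformly random $d$-ary tree can be grown one leaf at a time. Fleurat [8] extended this to conditioned branching trees with log-concave offspring distributions. By Hall's theorem, the result of [15] says that the shadow of a family is at least as dense in its level as the family is in its own. This already implies a growth factor below $4q$ for ordered trees on $q$ labels. It does not give the exact bound for a family of a given size, and it follows from our theorem (Corollary 8).

Two ingredients of our proof are classical. The compression in Lemma 4 is that of Clements and Lindström [3]. The inequalities $U(k)$ and $M(k)$ of Section 3.3 are modeled on the inequality of Eckhoff and Wegner [6] and on the additivity of Macaulay posets [7].

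### 1.2 Organization

Section 2 gives the definitions. Section 3 proves the shadow bounds for forests and for ordered trees. Section 4 applies them to pattern mining, to graphs and to Hilbert functions. Section 5 states what remains open.

## 2 Preliminaries

We write $\#A$ for the cardinality of a set $A$.

### 2.1 Ordered Tree Patterns

A *pattern* is a labeled ordered tree, and its *shape* is the ordered tree obtained by forgetting the labels. As in [2], a pattern *occurs at* a node $v$ of a data tree $D$ if some one-to-one map into $D$ sends its root to $v$ and preserves labels, the parent relation and the order of siblings. For $0<\sigma\le1$, it is *$\sigma$-frequent* if it occurs at $\sigma|D|$ or more nodes, where $|D|$ is the number of nodes of $D$.

Throughout, all patterns have the same root label $\rho$. The *size* of a pattern is its number of edges, so FREQT finds the patterns of size $k$ at stage $k+1$.

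The *shadow* $\partial A$ of a family $A$ of patterns of size $k\ge1$ is the set of patterns obtained by deleting one leaf from a member of $A$. For a family $B$ of patterns of size $k$, the set $Cand(B)$ of *candidates* consists of the patterns $T$ of size $k+1$ with $\partial\{T\}\subseteq B$. A family of patterns is *hereditary* if it is closed under deleting non-root leaves.

**Lemma 1.** *The $\sigma$-frequent patterns with root label $\rho$ form a finite hereditary family. Conversely, every finite nonempty hereditary family in which $\rho$ labels only roots arises in this way.*

**Proof.** Deleting a leaf destroys no occurrence. For the converse, attach all members of the family below a new root with a fresh label, and take $\sigma=1/|D|$. The frequent patterns with root label $\rho$ are then those obtained from a member by repeatedly deleting leaves. □

We consider two special classes. In an *unlabeled pattern*, all non-root nodes carry one fixed label. In an *attribute pattern* on the labels $1,\dots,d$, the children of every node have strictly increasing labels from this set. When a class is specified, candidates are taken within that class.

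### 2.2 Forests of $d$-ary Trees

Let $\Omega_r$ be the infinite ordered forest with $r$ roots in which every node has $d$ children. An *$r$-forest of size $k$* is a set of $k$ nodes of $\Omega_r$ that is closed under taking parents. Equivalently, it is an $r$-tuple of possibly empty $d$-ary trees with $k$ nodes in total. Let $\mathcal P(r,k)$ be the set of these forests. A *leaf* of a forest is a node, possibly a root, with no child in the forest. Shadows and candidates are defined as above.

From now on, $N(r,k)$ denotes $\#\mathcal P(r,k)$. For $k\ge1$ this agrees with the formula in Section 1 [11, Section 7.5]. We have $N(r,0)=1$, and $N(0,k)=0$ for $k\ge1$. For $d=2$, the number $N(1,k)$ is the Catalan number $C_k$.

We write an $(s+1)$-forest as a pair $(T,H)$, where $T$ is its first tree and $H$ is an $s$-forest. Removing the first root identifies the pairs of size $k\ge1$ that have $T\ne\emptyset$ with $\mathcal P(s+d,k-1)$. Therefore

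$$N(s+1,k)=N(s,k)+N(s+d,k-1),\tag{2}$$

$$\sum_{t=0}^{k-1}N(s,t)\,N(1,k-t)=N(s+d,k-1).\tag{3}$$

In particular $N(1,k+1)=N(d,k)\ge N(1,k)$.

### 2.3 Problem Statement

> **Candidate Bound Problem**
> Given a class of trees or forests and integers $k$ and $m$, find the maximum of $\#Cand(B)$ over all families $B$ of $m$ members of size $k$.

## 3 Shadow Bounds

We first construct the extremal families, and then prove that no family does better.

### 3.1 Breadth-first Enumeration of Forests

**Codes.** A *code* of length $k$ is a sequence $(j_1,\dots,j_k)$ of positive integers with $j_{i+1}\le j_i+d-1$ for all $i<k$. Codes of the same length are ordered lexicographically.

Order the nodes of $\Omega_r$ breadth-first, and list the nodes of a forest in this order as $x_1,\dots,x_k$. Let $O_0$ be the set of roots. For $i\ge1$, let $O_i$ be the set of nodes after $x_i$ that are roots or children of $x_1,\dots,x_i$. The possible choices for $x_{i+1}$ are exactly the elements of $O_i$.

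Let $j_{i+1}$ be the position of $x_{i+1}$ in $O_i$, counted from the end. Then $\#O_{i+1}=j_{i+1}-1+d$. This gives a bijection between $\mathcal P(r,k)$ and the codes of length $k$ with $j_1\le r$. We order $\mathcal P(r,k)$ by its codes.

For $k\ge1$, let $f_k(m)$ be the number of codes ending in 1 among the first $m$ codes of length $k$. Equivalently, $f_k(m)$ is the number of their distinct prefixes of length $k-1$. Thus $f_k(0)=0$, and $f_1(m)=1$ for $m\ge1$.

**Lemma 2.** *The shadow of the first $m$ members of $\mathcal P(r,k)$ consists of the first $f_k(m)$ members of $\mathcal P(r,k-1)$.*

**Proof.** Deleting the leaf $x_k$ removes the last entry of the code. Since every code can be extended by 1, the resulting prefixes form an initial segment, of size $f_k(m)$. Deleting a leaf $x_i$ with $i<k$ keeps $x_1,\dots,x_{i-1}$ and puts a later node in place $i$. This keeps $j_1,\dots,j_{i-1}$ and decreases $j_i$, so the result lies in the same initial segment. □

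**Recurrences.** For $k\ge2$, the codes of length $k$ that begin with $s+1$ come directly after the first $N(s,k)$ codes. Their tails are the first $N(s+d,k-1)$ codes of length $k-1$. Hence

$$f_k(N(s,k)+e)=f_k(N(s,k))+f_{k-1}(e)\quad\text{for }0\le e\le N(s+d,k-1).\tag{4}$$

Write the $(m+1)$-st code of length $k$ as $(s_k+1,\dots,s_1+1)$. Exactly $N(s_i,i)$ codes of length $k$, and $N(s_i,i+1)$ codes of length $k+1$, first differ from it by being smaller at the entry $s_i+1$. This proves that the expansion in (1) exists and is unique. It also shows that $u_k(m)$ counts the one-entry extensions of the first $m$ codes. Consequently

$$f_{k+1}(n)\le m\iff n\le u_k(m).\tag{5}$$

Finally, the first $N(1,k+1)$ codes of length $k+1$ are obtained by putting 1 before the first $N(1,k+1)$ codes of length $k$. So for $k\ge1$,

$$f_{k+1}(m)=f_k(m)\ \text{ and }\ u_{k+1}(m)=u_k(m)\quad\text{for }m\le N(1,k+1).\tag{6}$$

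### 3.2 Decomposing a Family

**Capacity.** We define a function $h_k$ that bounds the sizes of the pieces of a family. Put $h_1=f_1$. For $k\ge2$, write $a\ge0$ uniquely as $a=N(s,k)+a'$ with $0\le a'<N(s+d,k-1)$, and put

$$h_k(a)=N(s+d,k-1)+h_{k-1}(a').$$

Let $\pi_{k,t}(a)$ be the number of distinct prefixes of length $t$ of the first $a$ codes of length $k$. In particular $\pi_{k,t}(0)=0$.

**Lemma 3.** *The following hold for $k\ge1$.*

(a) *If $a<N(r,k)$, then $h_k(a)\le N(r+d,k-1)$.*

(b) *The function $h_k$ is nondecreasing, and $h_k(a)\ge N(1,k)$ if $k\ge2$.*

(c) *$\sum_{t=0}^{k-1}\pi_{k,t}(a)\,N(1,k-t)\le h_k(a)$.*

**Proof.** All three are clear for $k=1$. Let $k\ge2$, take $s$ and $a'$ as above, and use induction on $k$.

By induction, $h_{k-1}(a')\le N(s+2d,k-2)$. With (2), this gives

$$N(s+d,k-1)\le h_k(a)\le N(s+1+d,k-1).$$

Part (a) follows because $s+1\le r$. These bounds also show that $h_k$ does not decrease when $s$ increases, and for fixed $s$ it is nondecreasing by induction. Since $N(d,k-1)=N(1,k)$, part (b) follows.

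For (c), we have $\pi_{k,0}(a)\le N(s,0)$, and $\pi_{k,t}(a)=N(s,t)+\pi_{k-1,t-1}(a')$ for $1\le t<k$. By (3) and induction, the sum is at most $N(s+d,k-1)+h_{k-1}(a')$. □

Our aim is the following statement.

> $K(r,k)$: Every $A\subseteq\mathcal P(r,k)$ satisfies $\#\partial A\ge f_k(\#A)$.

The next lemma is the central step.

**Lemma 4.** *Let $k\ge2$ and $r\ge1$. Assume $K(r-1,k)$, and assume $K(r',k')$ for all $r'$ and all $1\le k'<k$. Then for every $A\subseteq\mathcal P(r,k)$ there are integers $a,b_1,\dots,b_p$, with $p\ge0$, such that*

$$0\le a\le N(r-1,k),\qquad 1\le b_i\le h_k(a),\qquad \#A=a+\sum_{i=1}^p b_i,$$

$$\#\partial A\ge f_k(a)+\sum_{i=1}^p f_{k-1}(b_i).$$

**Proof.** *Compression.* For a tree $T$, let $A_T=\{H\mid (T,H)\in A\}$. Replace every $A_T$ by the initial segment of $\mathcal P(r-1,k-\#T)$ of the same cardinality.

This does not enlarge the shadow. Indeed, for $\#T<k$,

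$$(\partial A)_T=\partial(A_T)\ \cup\bigcup_{T':\,T\in\partial\{T'\}}A_{T'}.$$

After the replacement, all sets on the right are initial segments by Lemma 2, so their union is the largest of them. None of them is larger than before, by Lemma 2 and the hypotheses. We may therefore assume that every $A_T$ is an initial segment.

*The pieces.* Let $a=\#A_\emptyset$, and let $E$ be the union of $A_\emptyset$ and all its iterated shadows. Then $E$ is closed under leaf deletion. By Lemma 2, it has $\pi_{k,t}(a)$ members of size $t$. We divide the members $(T,H)$ of $A$ into three kinds.

(i) *Members with $T=\emptyset$.* There are $a$ of them. Their shadow consists of $f_k(a)$ pairs, each with $T=\emptyset$ and $H\in E$.

(ii) *Members with $T\ne\emptyset$ and $H\in E$.* By Lemma 3(c), their number $b$ is at most $h_k(a)$. Remove the first root from each and apply $K(r-1+d,k-1)$. Restoring that root gives at least $f_{k-1}(b)$ members of $\partial A$, each with $T\ne\emptyset$ and $H\in E$.

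(iii) *Members with $H\notin E$.* Fix such an $H$ whose *fiber* $A^H=\{T\mid(T,H)\in A\}$ is nonempty. Since $A_\emptyset\subseteq E$, the fiber lies in $\mathcal P(1,i)$ for some $i$ with $1\le i\le k$. By Lemma 3(b),

$$\#A^H\le N(1,i)\le N(1,k)\le h_k(a).$$

If $i<k$, then $K(1,i)$ and (6) give $\#\partial(A^H)\ge f_i(\#A^H)=f_{k-1}(\#A^H)$. If $i=k$, we get the same bound by removing the root and applying $K(d,k-1)$. So $\partial A$ has at least $f_{k-1}(\#A^H)$ members whose second component is $H$.

The members of $\partial A$ found in (i), in (ii), and for the different $H$ in (iii) are all distinct. Take for $b_1,\dots,b_p$ the cardinalities of the fibers, together with $b$ if $b>0$. □

### 3.3 Analysis of the Bound

To add the pieces together, we prove two numerical statements in the same induction as $K(r,k)$.

> $U(k)$, for $k\ge2$: If $0\le b\le h_k(a)$, then $f_k(a+b)\le f_k(a)+f_{k-1}(b)$.
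>
> $M(k)$, for $k\ge1$: If $r\ge1$, $n=N(r,k)$ and $0\le a,b\le n$, then
> $$f_k(a)+f_k(b)\ge f_k(\min\{a+b,n\})+f_k(\max\{a+b-n,0\}).$$

**Lemma 5.** *Let $k\ge2$. Assume $M(k-1)$, and assume $U(k-1)$ if $k\ge3$. Then $U(k)$ holds.*

**Proof.** Write $a=N(s,k)+a'$ with $0\le a'<n$, where $n=N(s+d,k-1)$. Put $n'=N(s+1+d,k-1)$ and $c=f_k(N(s,k))$. By (2) and (4),

$$f_k(N(s,k)+e)=c+f_{k-1}(e)\quad(0\le e\le n),$$

$$f_k(N(s,k)+n+e)=c+f_{k-1}(n)+f_{k-1}(e)\quad(0\le e\le n').$$

In particular $f_k(a)=c+f_{k-1}(a')$.

Suppose first that $b\le n$. Then

$$f_k(a+b)=c+f_{k-1}(\min\{a'+b,n\})+f_{k-1}(\max\{a'+b-n,0\}).$$

By $M(k-1)$, this is at most $c+f_{k-1}(a')+f_{k-1}(b)$, as required.

Otherwise $b=n+b'$ with $1\le b'\le h_{k-1}(a')$. Lemma 3(a) gives $b'\le N(s+2d,k-2)=n'-n$. Hence $a'+b'\le n'$, and

$$f_k(a+b)=c+f_{k-1}(n)+f_{k-1}(a'+b').$$

If $k=2$, then $h_1(a')\ge1$ forces $a'\ge1$, and both sides of $U(2)$ equal $c+2$. If $k\ge3$, then $U(k-1)$ gives $f_{k-1}(a'+b')\le f_{k-1}(a')+f_{k-2}(b')$, while (4) gives $f_{k-1}(n)+f_{k-2}(b')=f_{k-1}(b)$. The claim follows. □

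**Lemma 6.** *Let $k\ge2$. Assume $U(k)$, and assume $K(r,k')$ for all $r$ and all $1\le k'<k$. Then $K(r,k)$ holds for all $r$, and $M(k)$ holds.*

**Proof.** We prove $K(r,k)$ by induction on $r$, the case $r=0$ being trivial. Take the numbers given by Lemma 4. Since $h_k$ is nondecreasing, we can apply $U(k)$ to $b_1,\dots,b_p$ in turn, and obtain

$$\#\partial A\ge f_k(a)+\sum_i f_{k-1}(b_i)\ge f_k\Big(a+\sum_i b_i\Big)=f_k(\#A).$$

Next we show that every $b\ge1$ can be written as $b=b'+b''$ with $b'\ge0$ and

$$1\le b''\le h_k(b'),\qquad f_k(b)\ge f_k(b')+f_{k-1}(b'').\tag{7}$$

Choose the least $r_0$ with $b\le N(r_0,k)$. Apply Lemma 4 to the first $b$ members of $\mathcal P(r_0,k)$, whose shadow has $f_k(b)$ members. Since $a\le N(r_0-1,k)<b$, we have $p\ge1$. Applying $U(k)$ to $b_1,\dots,b_{p-1}$ gives (7) with $b''=b_p$.

Now we prove $M(k)$. Assume $a\ge b$ and use induction on $b$, the case $b=0$ being trivial. Split $b$ as in (7). Since $b''\le h_k(b')\le h_k(a)$, the statement $U(k)$ gives

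$$f_k(a)+f_k(b)\ge f_k(a+b'')+f_k(b').$$

If $a+b''\le n$, we apply the induction hypothesis to the pair $(a+b'',b')$, which has the same sum.

Otherwise, put $e=a+b''-n$. Then $0<e\le b''\le h_k(b')$, and $h_k(b')\le N(r+d,k-1)$ by Lemma 3(a). By (4) and $U(k)$,

$$f_k(a+b'')+f_k(b')=f_k(n)+f_{k-1}(e)+f_k(b')\ge f_k(n)+f_k(b'+e).$$

Since $b'+e=a+b-n$, this proves $M(k)$. □

**Theorem 7.** *Let $d,r,k\ge1$. Every family $A\subseteq\mathcal P(r,k)$ with $m$ members satisfies*

$$\#\partial A\ge f_k(m)\qquad\text{and}\qquad\#Cand(A)\le u_k(m).$$

*Both bounds are attained by the first $m$ members of $\mathcal P(r,k)$.*

**Proof.** The statements $K(r,1)$ and $M(1)$ are immediate from the values of $f_1$. Lemmas 5 and 6 then give $K(r,k)$ and $M(k)$ for all $r$ and $k$. Since $\partial\,Cand(A)\subseteq A$, we have $f_{k+1}(\#Cand(A))\le m$, and (5) gives the second bound. Lemma 2 and (5) give equality for initial segments. □

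For $r=1$, the next corollary is the theorem of Luczak and Winkler [15].

**Corollary 8.** *If $r,k\ge1$ and $m\le N(r,k)$, then*

$$f_k(m)\ge m\,\frac{N(r,k-1)}{N(r,k)}\qquad\text{and}\qquad u_k(m)\le m\,\frac{N(r,k+1)}{N(r,k)}.$$

**Proof.** Let $n=N(r,k)$, and start with a list of $n$ copies of $m$. While two entries $a,b$ lie strictly between $0$ and $n$, replace them by $\min\{a+b,n\}$ and $\max\{a+b-n,0\}$. Each step reduces the number of such entries. Since the total is $mn$, the process ends with $m$ entries equal to $n$ and the others zero. By $M(k)$, we get $nf_k(m)\ge mf_k(n)=mN(r,k-1)$. The second bound follows by applying the first to $u_k(m)$ at size $k+1$. □

### 3.4 From Forests to Ordered Trees

**Theorem 9.** *Let $d=2$ and $k\ge1$. Every family $A$ of $m$ unlabeled patterns of size $k$ satisfies $\#\partial A\ge f_k(m)$ and $\#Cand(A)\le u_k(m)$. The patterns of each size can be ordered so that all initial segments attain both bounds, and their shadows are initial segments.*

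**Proof.** The leftmost-child and right-sibling representation of the non-root nodes is a bijection from the unlabeled patterns of size $k$ to $\mathcal P(1,k)$. A leaf of the binary tree is a leaf of the pattern with no right sibling, and deleting it has the same effect in both representations. So the shadow of $A$ contains the shadow taken in $\mathcal P(1,k)$, and both bounds follow from Theorem 7.

For equality, we must also control the deletion of the other leaves. Number the nodes of the pattern itself $0,\dots,k$ in breadth-first order, and let $p_i$ be the parent of node $i$. Patterns correspond bijectively to the sequences $0=p_1\le\dots\le p_k$ with $p_i<i$. Setting $j_i=i-p_i$ turns these into the codes with $j_1=1$. We order the patterns by these codes.

Deleting node $k$ removes the last entry of the code. Deleting a leaf $i<k$ gives the parent sequence $p'$ with $p'_t=p_t$ for $t<i$ and, for $i\le t<k$,

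$$p'_t=\begin{cases}p_{t+1}&\text{if }p_{t+1}<i,\\ p_{t+1}-1&\text{if }p_{t+1}>i.\end{cases}$$

The case $p_{t+1}=i$ does not arise, because $i$ is a leaf.

If $p_i=\dots=p_k$, then $p'=(p_1,\dots,p_{k-1})$. Otherwise, let $t\ge i$ be the first index with $p_{t+1}>p_i$. The sequences $p'$ and $p$ agree before $t$. Since $p_t=p_i<i$, both cases above give $p'_t>p_t$, so the new code precedes $(j_1,\dots,j_{k-1})$.

As in Lemma 2, the shadow of the first $m$ patterns therefore consists of the first $f_k(m)$ patterns of size $k-1$. Equality for candidates follows from (5). □

### 3.5 An Example

The five ordered trees with three edges have the codes $111,112,121,122,123$, beginning with the path and ending with the star. These codes have $2,3,2,3,4$ extensions, respectively. Continuing in this way gives the following exact bounds for unlabeled patterns. By (6), they are the same at every size $k\ge4$.

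| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $u_k(m)$ | 2 | 5 | 7 | 10 | 14 | 16 | 19 | 21 | 24 | 28 | 30 | 33 | 37 | 42 |

The expansion (1) is found greedily. For instance, for $k\ge6$,

$$100=N(1,5)+N(2,4)+N(2,3)+N(1,2)=42+42+14+2.$$

So 100 frequent unlabeled patterns at one stage allow at most $132+132+42+5=311$ at the next, and 311 is possible.

## 4 Applications

### 4.1 Numbers of Frequent Patterns against Stages

**Theorem 10.** *Consider either unlabeled patterns, with $d=2$ and $r=1$, or attribute patterns on $d\ge1$ labels, with $r=d$. Assume that $\rho$ differs from the non-root labels. Let $m_0=1,m_1,m_2,\dots$ be nonnegative integers that are eventually zero. The following are equivalent.*

(a) *For some data tree $D$ and some $\sigma$, the class has exactly $m_k$ $\sigma$-frequent patterns of size $k$, for every $k$.*

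(b) *$m_1\le r$, and $m_{k+1}\le u_k(m_k)$ for every $k\ge1$.*

**Proof.** An attribute pattern of size $k$ is a member of $\mathcal P(d,k)$, where a child with label $i$ occupies the $i$-th position. This identification respects leaf deletion. Thus (a) implies (b) by Lemma 1 and Theorems 7 and 9.

Assume (b). Since $u_k$ is nondecreasing and $u_k(N(r,k))=N(r,k+1)$, we have $m_k\le N(r,k)$ for all $k$. Take the first $m_k$ patterns of each size $k$. They form a hereditary family by (5) together with Lemma 2 or Theorem 9, and Lemma 1 realizes it. □

The implication from (a) to (b) does not use the assumption on $\rho$. Iterating it shows that, if $m_k$ has the expansion (1), then $m_{k+p}\le\sum_iN(s_i,i+p)$ for every $p$.

Every code has at least $d$ extensions, so $u_k(m)\ge dm$. For $d\ge2$, the counts can therefore fall to 1 and rise again any number of times. For itemsets, by contrast, a stage $k\ge1$ with a single frequent set is the last one.

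### 4.2 Patterns with Arbitrary Labels

Let $d=2$, and put $\gamma_k(s)=\max_{1\le t\le s}u_k(t)/t$.

**Theorem 11.** *Let the non-root labels range over an alphabet of size $q$, and let $k\ge1$ and $1\le s\le C_k$. Every family $B$ of patterns of size $k$ with at most $s$ distinct shapes satisfies*

$$\#Cand(B)\le q\,\gamma_k(s)\,\#B,$$

*and some nonempty such family attains equality. If $s\le C_j$ with $1\le j\le k$, then $\gamma_k(s)\le4-6/(j+2)$, with equality for $s=C_j$.*

**Proof.** Let $n(S)$ be the number of members of $B$ with shape $S$, and let $\mathcal S_t=\{S\mid n(S)\ge t\}$ for $t\ge1$. Fix a shape $T$ of size $k+1$ and any leaf of it. A candidate of shape $T$ is determined by the label of that leaf and by the member of $B$ left after deleting it. So the number of candidates of shape $T$ is at most

$$q\min_{S\in\partial\{T\}}n(S)=q\cdot\#\{t\ge1\mid\partial\{T\}\subseteq\mathcal S_t\}.$$

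Summing over $T$ and applying Theorem 9 to each $\mathcal S_t$, we obtain

$$\#Cand(B)\le q\sum_tu_k(\#\mathcal S_t)\le q\,\gamma_k(s)\sum_t\#\mathcal S_t=q\,\gamma_k(s)\,\#B.$$

For equality, choose $t$ attaining the maximum in $\gamma_k(s)$, and take all labelings of the first $t$ shapes. This family has $q^kt$ members and $q^{k+1}u_k(t)$ candidates.

Finally, for $t\le C_j$, equation (6) and Corollary 8 give $u_k(t)=u_j(t)\le t\,C_{j+1}/C_j$, with equality at $t=C_j$. The ratio $C_{j+1}/C_j$ equals $4-6/(j+2)$. □

### 4.3 Graph-structured Data

Let $G$ be a digraph with out-degrees at most $d$ and with $r$ distinguished roots. A finite vertex set $X$ is *rooted* if each of its vertices can be reached from a root by a path lying in $X$. The shadow of a family of rooted sets consists of the rooted sets obtained by removing one vertex from a member.

**Corollary 12.** *For $k\ge1$, every finite family $A$ of rooted $k$-element sets satisfies $\#\partial A\ge f_k(\#A)$. The bound is attained when $G=\Omega_r$.*

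**Proof.** Number the roots, and number the edges leaving each vertex. A path from a root is then a node of $\Omega_r$. For $v\in X$, let $\alpha_X(v)$ be the first path, in the breadth-first order of $\Omega_r$, that ends at $v$ and lies in $X$. Every prefix of such a path is the first path to its own endpoint. So $\tau(X)=\{\alpha_X(v)\mid v\in X\}$ belongs to $\mathcal P(r,k)$, and it determines $X$.

If $\alpha_X(v)$ is a leaf of $\tau(X)$, then no other chosen path visits $v$. Hence $X\setminus\{v\}$ is rooted, and $\tau(X\setminus\{v\})=\tau(X)\setminus\{\alpha_X(v)\}$. It follows that $\partial\tau(A)\subseteq\tau(\partial A)$, and Theorem 7 applies. □

### 4.4 Hilbert Functions

Macaulay proved his theorem to describe the Hilbert functions of polynomial ideals. Theorem 7 has a similar consequence.

Let $d\ge2$. Over any field, let $V_k$ be the vector space whose basis is the set of bracketings with $k$ applications of one $d$-ary operation. This basis is $\mathcal P(1,k)$. For each of the $(d-1)k+1$ argument places, let $\circ_i:V_k\to V_{k+1}$ be the linear map that substitutes the operation into place $i$. A *right ideal* of this free nonsymmetric operad is a sequence of subspaces $I_k\subseteq V_k$, $k\ge1$, with $\circ_i(I_k)\subseteq I_{k+1}$ for all $i$.

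**Corollary 13.** *A sequence $(m_k)_{k\ge1}$ of nonnegative integers equals $(\dim V_k/I_k)_{k\ge1}$ for some right ideal if and only if $m_1\le1$ and $m_{k+1}\le u_k(m_k)$ for all $k$.*

**Proof.** We use leading terms, as in the theory of Gröbner bases for operads [5]. A bracketing is determined by the left-to-right sequence of the depths of its argument places. Order each basis lexicographically by these sequences. The map $\circ_i$ replaces the $i$-th depth $\delta$ by $d$ copies of $\delta+1$, and so strictly preserves this order.

The leading terms of the elements of a right ideal are therefore closed under adding a node. The remaining basis elements are closed under deleting a non-root leaf, and $\dim V_k/I_k$ of them have size $k$. Theorem 7 gives the inequalities.

Conversely, let $I_k$ be spanned by all but the first $m_k$ members of $\mathcal P(1,k)$ in the order of Section 3.1. This is a right ideal by Lemma 2 and (5). □

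## 5 Conclusion

We solved the candidate bound problem exactly for forests of $d$-ary trees, for attribute trees and for unlabeled ordered trees. One formula covers these classes together with the classical cases of sets and multisets. For the two classes of patterns, it determines every possible sequence of stage counts under a dedicated root label.

Two problems remain open. The first is the exact bound for ordered trees on two or more labels in terms of the number of patterns alone. The second concerns families that are also closed under deleting a root with one child, as happens when the root label may recur inside patterns. Our upper bounds hold for these families, but the extremal families constructed here need not have this extra property.
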